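# A SHORT LOCAL CONVERGENCE PROOF FOR QUASI-NEWTON METHODS WITH SQUARED SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

Tapia's multiplier update method handles an inequality constraint by adding a slack $z=\frac12y^2$. His convergence theorem asserts local Q-quadratic, Q-linear and Q-superlinear convergence of its Newton, discrete Newton and secant versions.

In this paper we give a short, self-contained proof of all three rates in the variables $(x,y,\lambda)$, after correcting a misprint in the slack update. We assume the usual smoothness, nonsingularity and strict complementarity, and for DFP and BFGS a positive definite Hessian of the Lagrangian. One projection identity and one decreasing function cover the Broyden, PSB, DFP and BFGS updates together. The theorem was stated in the variables $(x,z,\lambda)$, where we show that its quadratic and superlinear assertions are false. In those variables they hold over two steps, and the linear assertion holds in a suitable norm.

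## INTRODUCTION AND PRELIMINARIES

Our subject is Theorem 2 of Tapia (1980). We begin by recalling the method and the hypotheses. Consider the problem

$$\text{minimize } f(x),\quad\text{subject to}\quad g_i(x)=0\ \ (1\le i\le m),\qquad g_i(x)\le 0\ \ (m<i\le p), \tag{1}$$

where $x\in R^n$, and let $\ell(x,\lambda)=f(x)+\lambda^Tg(x)$. For $i>m$ introduce a slack $y_i$ and put $z_i=\frac12y_i^2$. In formulas that range over all $i$, read $y_i=z_i=0$ for $i\le m$. The problem with equality constraints $g(x)+z=0$ has the Lagrangian

$$L(w)=\ell(x,\lambda)+\lambda^Tz,\qquad w=(x,y,\lambda).$$

A bar marks the next iterate. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

**The Multiplier Update Method:**

Given $x$, $z\ge0$, $\lambda$ and an approximation $B$ to $\nabla_x^2\ell$, the method computes

$$\bar\lambda=(\nabla g^TB^{-1}\nabla g+2\Lambda^{-1}Z)^{-1}(g+z-\nabla g^TB^{-1}\nabla f), \tag{2}$$

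$$\bar x=x+s,\qquad s=-B^{-1}\nabla_x\ell(x,\bar\lambda), \tag{3}$$

$$\bar z_i=(g_i+\nabla g_i^Ts-z_i)^2/(4z_i),\qquad i>m. \tag{4}$$

The functions are evaluated at $x$. The matrix $\Lambda^{-1}Z$ is diagonal, with entries $z_i/\lambda_i$ for $i>m$ and $0$ otherwise. If $i>m$ and $\lambda_i=0$, that index is omitted from (2) and $\bar\lambda_i=0$. If $z_i=0$, then $\bar z_i=0$.

Tapia derives the slack update by squaring his equation (39), $\bar y_i=(1-\bar\lambda_i/\lambda_i)y_i$. This gives (4), but his equation (48) is printed as $\bar z_i=(g_i+\nabla g_i^Ts)^2/z_i$. The printed version does not converge. If we minimize $\frac12x^2$ subject to $x-1\le0$, starting from $x=\lambda=0$, it makes $z$ alternate between $z_0$ and $1/z_0$. We use (4) throughout.

**The Choices of $B$:**

Newton's method takes $B=\nabla_x^2\ell(x,\lambda)$. The discrete Newton method takes the forward difference Jacobian of $\nabla_x\ell(\cdot,\lambda)$ at $x$, with step $h>0$. The secant methods set

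$$v=\nabla_x\ell(\bar x,\bar\lambda)-\nabla_x\ell(x,\bar\lambda),\qquad r=v-Bs,\qquad Q=I-\frac{vs^T}{v^Ts},$$

and use one of the updates

$$\begin{aligned}
\text{Broyden:}&\quad \bar B=B+\frac{rs^T}{s^Ts},\\
\text{PSB:}&\quad \bar B=B+\frac{rs^T+sr^T}{s^Ts}-\frac{(s^Tr)\,ss^T}{(s^Ts)^2},\\
\text{DFP:}&\quad \bar B=QBQ^T+\frac{vv^T}{v^Ts},\\
\text{BFGS:}&\quad \bar B^{-1}=Q^TB^{-1}Q+\frac{ss^T}{v^Ts}.
\end{aligned} \tag{5}$$

The last three start from a symmetric $B_0$ and preserve symmetry. If $s=0$, then $\bar B=B$.

**The Standard Conditions:**

Tapia (1980) lists the hypotheses by name only, and we take them in their customary form. Let $(x^*,\lambda^*)$ satisfy the first order necessary conditions for (1). Put $z^*=-g(x^*)$, $y_i^*=\sqrt{2z_i^*}$ and $H=\nabla_x^2\ell(x^*,\lambda^*)$. An inequality is *active* if $g_i(x^*)=0$.

- **(A1)** $f$ and $g$ are $C^2$ near $x^*$, and their second derivatives at $x$ and at $x^*$ differ by $O(|x-x^*|)$.
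- **(A2)** $\lambda_i^*>0$ for every active inequality.
- **(A3)** $H$ and $\begin{pmatrix}H&A\\A^T&0\end{pmatrix}$ are nonsingular, where the columns of $A$ are the gradients at $x^*$ of the equalities and active inequalities.
- **(A4)** For DFP and BFGS only, $H$ is positive definite.

**Earlier Work:**

Tapia's proof appeals to the equivalence theorem and the convergence theory for equality constraints in Tapia (1977), (1978). That route concerns the variables $(x,y,\lambda)$, and Theorem 1 below proves all three rates in them. His statement, however, names $(x,z,\lambda)$. The map from $z$ to $y$ is not Lipschitz at an active constraint, and two of the three assertions do not survive the change of variables (Theorem 3). Theorem 2 gives what does survive. For later discussions of squared slacks, see Armand and Orban (2012) and Ding and Wright (2023).

The classical analysis of secant methods has three stages. One computes a bounded deterioration estimate for each update, proves linear convergence by the induction of Broyden, Dennis and Moré (1973), and then sharpens the estimate to verify the criterion of Dennis and Moré (1974). The Frobenius norm projection identity that we use comes from these papers. Comparing an update with the one computed from exact curvature goes back at least to Griewank and Toint (1982).

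Byrd and Nocedal (1989) and Rodomanov and Nesterov (2021) work with trace and determinant potentials. The closest arguments to ours are the Frobenius norm analyses of Jin and Mokhtari (2020) for DFP and BFGS, and of Lin, Ye and Zhang (2021) for Broyden's method. These treat problems without constraints, estimate each update separately, and prove linear convergence before superlinear convergence.

Our simplification has two parts. Homogeneity and the mean value theorem replace all the deterioration calculations, leaving a projection identity shared by the four updates. A single inequality, $\bar V\le V-t^2$, then keeps the iterates near the solution and gives the superlinear rate. No convergence theorem is quoted. In exchange, our constants are not explicit.

## LOCAL CONVERGENCE

Assume (A1)–(A4) and write $e=|w-w^*|$. Constants, including those in $O(\cdot)$, depend only on the problem. Near $w^*$ the inactive $y_i$ are positive, and the sign of an active $y_i$ affects neither $z$ nor $e$. Thus $e$ is determined by $(x,z,\lambda)$.

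**The Step:**

Let $J(w,B)$ be $\nabla^2L(w)$ with the block $\nabla_x^2\ell$ replaced by $B$. Written out, the linear system

$$J(w,B)(\bar w-w)=-\nabla L(w) \tag{6}$$

is

$$Bs+\nabla_x\ell(x,\bar\lambda)=0, \tag{7}$$

$$\lambda_i\bar y_i+y_i(\bar\lambda_i-\lambda_i)=0,\qquad m<i\le p, \tag{8}$$

$$g_i+\nabla g_i^Ts+y_i\bar y_i-z_i=0,\qquad 1\le i\le p. \tag{9}$$

**Lemma 1.** *For $(w,B)$ near $(w^*,H)$, the step (2)–(4) is well defined and is given by the unique solution of (6). Moreover,*

$$|\bar w-w|=O(e),\qquad \bar e=O\big(|(B-H)s|+e^2\big). \tag{10}$$

*Proof.* Let $J_*=\nabla^2L(w^*)$ and suppose $J_*(\sigma,\eta,\mu)=0$. The middle block reads $\lambda_i^*\eta_i+y_i^*\mu_i=0$, so $\eta_i=0$ for active $i$ and $\mu_i=0$ for inactive $i$. Then (A3) gives $\sigma=0$ and $\mu=0$, and the last block gives $\eta=0$. Hence $J_*$ is nonsingular. By (A1),

$$J(w,B)=J_*+\operatorname{diag}(B-H,0,0)+O(e),\qquad \nabla L(w)=J_*(w-w^*)+O(e^2).$$

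So $J(w,B)^{-1}$ is bounded and $\bar w-w=O(e)$. Substituting both expansions in (6) gives

$$J_*(\bar w-w^*)=-\big((B-H)s,0,0\big)+O(e^2),$$

which proves (10).

It remains to identify the step. Equation (7) is (3). For $i>m$, (A2) ensures that $\lambda_i$ and $y_i$ are not both zero. If $y_i\ne0$, then (9) gives (4), and if $y_i=0$, then (8) gives $\bar z_i=0$. If $\lambda_i=0$, then (8) says $\bar\lambda_i=0$, and (9) only determines $\bar y_i$. If $\lambda_i\ne0$, then (8) determines $\bar y_i$ and turns (9) into $g_i+\nabla g_i^Ts+z_i=2z_i\bar\lambda_i/\lambda_i$. Eliminating $s$ by (7) now gives (2). These eliminations are reversible, so the matrix in (2) is nonsingular. ∎

**The Update:**

The substitution $x\mapsto H^{1/2}x$ replaces $s,v,B$ by $H^{1/2}s$, $H^{-1/2}v$, $H^{-1/2}BH^{-1/2}$. It preserves (2)–(4) and the DFP and BFGS formulas, so for these two updates we may assume $H=I$. Put

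$$D=B-H\ \ \text{(Broyden, PSB, DFP)},\qquad D=B^{-1}-I\ \ \text{(BFGS)}.$$

**Lemma 2.** *If $\|D\|\le\frac12$, $s\neq0$ and $|v-Hs|\le\frac12|s|$, then for each update in (5)*

$$\|\bar D\|^2\le\|D\|^2-\frac{|Ds|^2}{|s|^2}+O\!\left(\frac{|v-Hs|}{|s|}\right).$$

*Proof.* Dividing $s$ and $v$ by $|s|$ does not change (5), so assume $|s|=1$. On the compact set of admissible $(D,s,v)$, the quantity $\|\bar D\|^2$ is a rational function whose denominators do not vanish. Indeed $s^Ts=1$, and $v^Ts\ge\frac12$ when $H=I$. Its gradient in $v$ is therefore bounded, and by the mean value theorem it suffices to treat $v=Hs$.

Let $P=I-ss^T$. When $v=Hs$, we have $r=-Ds$ for the first two updates and $Q=P$ for the last two. Thus (5) reads

$$\bar D=DP\ \ \text{(Broyden)},\qquad \bar D=PDP\ \ \text{(PSB, DFP, BFGS)}.$$

Since $P$ is an orthogonal projection, $\|PDP\|^2\le\|DP\|^2=\|D\|^2-|Ds|^2$. ∎

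**Theorem 1.** *Assume (A1)–(A4). Let $e_0$ be sufficiently small, and likewise $h$ for the discrete Newton method and $\|B_0-H\|$ for the secant methods. Then the iteration (2)–(4) is well defined and converges. In the variables $(x,y,\lambda)$,*

*(i) Newton's method converges Q-quadratically;*

*(ii) the discrete Newton method converges Q-linearly;*

*(iii) each of the four secant methods converges Q-superlinearly.*

*Proof.* For Newton's method $B-H=O(e)$. For the discrete Newton method $B-H=O(e+h)$, because each column of $B$ is an average of the corresponding column of $\nabla_x^2\ell$ over a segment of length $h$. By (10), $\bar e=O(e^2)$ in the first case and $\bar e=O((e+h)e)$ in the second. In both cases $\bar e\le e/2$ for small $e$ and $h$, so (i) and (ii) follow by induction.

For (iii), let $t=|Ds|/|s|$, with $t=0$ if $s=0$. When $\|D\|\le\frac12$ we have $|(B-H)s|\le2t|s|$; for BFGS, use $B-I=-BD$. Also, by (A1) and (10),

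$$v-Hs=\int_0^1\big(\nabla_x^2\ell(x+\theta s,\bar\lambda)-H\big)s\,d\theta=O(e|s|).$$

The two lemmas therefore give a constant $C>0$ such that, for small $e$ and $\|D\|$,

$$\bar e\le C(t+e)e,\qquad \|\bar D\|^2\le\|D\|^2-t^2+Ce. \tag{11}$$

Define

$$V=\|D\|^2+2Ce.$$

Choose $\delta\in(0,\frac14)$ so that $V\le\delta$ implies both (11) and $C(\|D\|+e)\le\frac12$. Since $t\le\|D\|$, the condition $V\le\delta$ gives $\bar e\le e/2$, and hence

$$\bar V\le V-t^2. \tag{12}$$

If $V_0\le\delta$, then (12) shows that $V_k\le\delta$ for all $k$ and that $\sum t_k^2\le V_0$. So the iteration is well defined, $e_k\to0$ and $t_k\to0$. The first inequality in (11) now gives $e_{k+1}=o(e_k)$. ∎

## THE NONSQUARED SLACK VARIABLE

Theorem 1 is now proved, and we turn to the variables $(x,z,\lambda)$. Let $\zeta$ be the sum of $|z_i|$ over the active inequalities. Let $d$ be the Euclidean norm of all the other components of $(x,z,\lambda)-(x^*,z^*,\lambda^*)$. Then $\varepsilon=d+\zeta$ is a norm of the error in these variables.

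**The Rates That Carry Over:**

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold in the variables $(x,z,\lambda)$.*

*(a) All the methods converge Q-linearly in the norm $d+K\zeta$, for a suitable constant $K>0$.*

*(b) Newton's method satisfies $\varepsilon_{k+2}=O(\varepsilon_k^2)$, and the secant methods satisfy $\varepsilon_{k+2}=o(\varepsilon_k)$.*

*(c) If $\zeta=0$ at some iterate, in particular if no inequality is active, then Newton's method converges Q-quadratically and the secant methods converge Q-superlinearly.*

*(d) If the $g_i$ of the active inequalities are convex near $x^*$, then the secant methods converge Q-superlinearly.*

*Proof.* For inactive $i$, the errors in $y_i$ and $z_i$ are comparable. Hence $e^2$ is comparable to $d^2+\zeta$, and $\varepsilon=O(e)$.

Let $\tau=|(B-H)s|/|s|$, with $\tau=0$ if $s=0$. By the proof of Theorem 1, a sufficiently good start makes $\tau$ uniformly as small as we please, and $\tau_k\to0$ for the secant methods. Insert $|s|\le d+\bar e$ in (10) and absorb the term $\tau\bar e$. This gives $\bar e=O((\tau+d)d+\zeta)$. For active $i$, (8) gives $\bar y_i=O(e|y_i|)$. Thus, for some constant $C>0$,

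$$\bar e=O(\varepsilon),\qquad \bar d\le C\big((\tau+d)d+\zeta\big),\qquad \bar\zeta\le Ce^2\zeta. \tag{13}$$

(a) For small $\tau$ and $e$, (13) gives $\bar d+4C\bar\zeta\le\frac12(d+4C\zeta)$.

(b) We have $\varepsilon_{k+2}=O(e_{k+2})$ and $e_{k+1}=O(\varepsilon_k)$. Apply Theorem 1 to the step from $k+1$ to $k+2$.

(c) Once $\zeta$ vanishes it remains zero, and then $\varepsilon$ and $e$ are comparable.

(d) For active $i$, convexity together with (8) and (9) gives

$$g_i(\bar x)\ge g_i+\nabla g_i^Ts=z_i\big(1+2(\bar\lambda_i-\lambda_i)/\lambda_i\big)\ge z_i/2.$$

Hence $\zeta_k=O(d_{k+1})$, and (13) gives $\zeta_{k+1}=o(d_{k+1})$. Using (13) once more, $\varepsilon_{k+1}=o(\varepsilon_k)$. ∎

**The Rates That Do Not:**

The term $\zeta$ in the bound for $\bar d$ is a real obstruction. The resulting behavior resembles that found by Byrd (1985) and Yuan (1985) for reduced Hessian methods.

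**Theorem 3.** *There are problems with one variable and one inequality, satisfying (A1)–(A4), on which $\varepsilon_{k+1}/\varepsilon_k\not\to0$ for starting points arbitrarily near the solution. For Newton's method the data can be polynomial. For the four secant methods the data can be $C^\infty$, with $B_0=H$.*

*Proof.* In each case it suffices to find one such convergent sequence, since its tails supply the starting points.

*Newton's method.* Minimize $\frac13x^3$ subject to $\frac12(1-x^2)\le0$, near $x^*=\lambda^*=1$. Here $H=1$ and

$$\nabla L=\big(x(x-\lambda),\ \lambda y,\ \tfrac12(1-x^2+y^2)\big).$$

If $\lambda=x$, then (7) gives $\bar\lambda=\bar x$. With $\xi=x+\mathrm iy$, equations (8) and (9) become $2\xi(\bar\xi-\xi)=1-\xi^2$, where the bar still means the next iterate. This is Newton's method for $\xi^2=1$. As Schröder and Cayley observed, it squares $\omega=(\xi-1)/(\xi+1)$ at each step.

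Take $\omega_0=\rho_0\exp(2\pi\mathrm i\theta)$, with $\rho_0>0$ small and

$$\theta=\sum_{j\ge1}2^{-k_j-2},\qquad k_1=2,\quad k_{j+1}=3^{k_j}.$$

For $k=k_j$ put $\rho=\rho_0^{2^k}$. Modulo $1$ we have $2^k\theta=\frac14+O(2^{k-3^k})=\frac14+o(\rho)$, so $\omega_k=\mathrm i\rho+o(\rho^2)$. From $\xi=1+2\omega+2\omega^2+O(|\omega|^3)$ we obtain

$$x_k-1\sim-2\rho^2,\qquad z_k\sim2\rho^2,\qquad x_{k+1}-1\sim-2\rho^2.$$

Hence $\varepsilon_{k+1}/\varepsilon_k$ stays away from zero along $k=k_j$.

*The secant methods.* Minimize $\frac12(x-1)^2$ subject to $x+\varphi(x)\le0$. We shall construct $\varphi\in C^\infty$ that vanishes to infinite order at $0$ and is constant near each iterate. Then $x^*=0$ and $\lambda^*=H=1$. Start with $B_0=1$ and $\lambda_0=1-x_0$. At every step $v=s$, so $B=1$ and $\lambda=1-x$ persist. If $\varphi(x)=c$, equations (8) and (9) send $(x,z)$ to

$$T_c(x,z)=\big(x+(1-x)q,\ zq^2\big),\qquad q=\frac{z-x-c}{1-x+2z}.$$

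Write $(x',z')=T_c(T_c(x,z))$ and fix $a\in(0,\frac14)$. At $(x,z,c)=(a,a,0)$ we have $q=0$, so $T_0(a,a)=(a,0)$ and $zq^2$ vanishes there to second order. Also $T_c(x,0)=(-c,0)$. It follows that $x'=z'=0$ and $\partial(x'-z')/\partial c=-1$ at this point. The implicit function theorem gives a continuous function $\gamma(x,z)$ near $(a,a)$, with $\gamma(a,a)=0$, such that $c=\gamma$ makes $x'=z'$. Other values of $c$ near $\gamma$ make $x'\ne z'$.

If $x\ne z$, the common value $x'=z'$ is positive. To see this, note that $z'\ge0$ and suppose $x'=z'=0$. The second step moves $x$ from near $a$ to $0$, so its $q$ is nonzero. The first step must then have $q=0$. This gives $c=-x'=0$ and hence $x=z$, a contradiction.

Now choose $a_0\in(0,\frac14)$ and proceed inductively, using a constant $c_j$ in steps $2j$ and $2j+1$. At stage $j$, one choice is still open: the starting point if $j=0$, and $c_{j-1}$ otherwise. It can place $(x_{2j},z_{2j})$ off the diagonal and arbitrarily near $(a_j,a_j)$. Make the choice so close that, for $c_j=\gamma(x_{2j},z_{2j})$,

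$$|c_j|<a_j^{\,j+2},\qquad x_{2j},\ z_{2j},\ x_{2j+1}\in(\tfrac34a_j,\tfrac54a_j), \tag{14}$$

and the positive number $a_{j+1}:=x'=z'$ is less than $a_j/4$. Slight changes in $c_j$ preserve (14) and move $(x',z')$ off the diagonal. This is the open choice needed at stage $j+1$.

Let $\chi\in C^\infty$ equal $1$ on $[\frac34,\frac54]$ and have support in $(\frac12,\frac32)$. Set $\varphi(x)=\sum_jc_j\chi(x/a_j)$. The terms have disjoint supports, and the $N$-th derivative of the $j$-th term is $O(a_j^{\,j+2-N})$ for each fixed $N$. So $\varphi$ has the required properties, and the method generates the constructed sequence. By (14), $\varepsilon_{2j}\le4a_j$ and $\varepsilon_{2j+1}\ge\frac34a_j$ for every $j$. ∎

## Summary.

Under (A1)–(A4), and with the corrected slack update, Tapia's three local rates hold in $(x,y,\lambda)$. Their proof needs one linearization, one projection identity and the decreasing function $V$. In $(x,z,\lambda)$ the linear rate holds in a weighted norm. The one-step quadratic and superlinear rates in those variables are false in general, but they hold over two steps, and over one step once the active slacks are set to zero.
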